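# The Critical Number of Ants for the Convergence of a Class of Ant Colony Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract—**Stützle and Dorigo proved that an ant colony optimization algorithm with bounded pheromone trails constructs an optimal solution at least once. We determine when it keeps constructing that solution, even without a record of the best solution found so far. We consider walks without repetitions from a fixed vertex, a fixed rule for breaking ties, and any update that reinforces the iteration-best solution or a better one. Suppose that the optimum takes $n$ steps with polynomially many alternatives each, that the pheromone exponent is at least 1, and that converged trails reproduce their solution with at least constant probability. We give an explicit number $m^*$, with $n\le m^*=O(n^2)$ for every evaporation rate, such that the following holds for fixed $\delta>0$ and large $n$. With $m\ge(1+\delta)m^*$ ants, the probability that iteration $t$ produces the optimum is $1-e^{-\Omega(m)}$ for all large $t$, on every instance. With $m\le(1-\delta)m^*$ ants, it can stay at most $1/2$ forever. For a time-dependent lower trail limit, we characterize the schedules that guarantee almost sure convergence to the optimum on all instances. Such schedules exist if and only if $m\ge n+1$.**

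Keywords: Ant colony optimization, convergence proof, iteration-best update, $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System, number of ants, sharp threshold.

## I. Introduction

In ant colony optimization (ACO), artificial ants build solutions of a combinatorial problem by random walks, and pheromone trails bias later walks towards the good solutions [4]. The basic guarantee for these algorithms is due to Stützle and Dorigo [10]: if the trails stay between two positive limits, the probability $P^*(t)$ that an optimal solution has been constructed at least once by iteration $t$ tends to 1. Uniform random search has this property too, so it does not show that the trails learn anything.

Stronger conclusions are known for algorithms that remember the best solution found so far, or its value. This is the setting of the second theorem in [10], of Gutjahr's proofs of convergence in solution [5], [6], and of their recent improvement by Manthey et al. [8]. However, $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System ($\mathcal{MM}$AS) [11] is often run with the iteration-best update, which can lose an optimum after finding it. For this update there are runtime analyses on particular problems [9], [15]. On arbitrary instances, we know of no guarantee beyond the first theorem of [10].

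In this paper we replace $P^*(t)$ by the smaller probability $Q(t)$ that the optimum is constructed *in iteration $t$ itself*. The bound in [10] makes $Q(t)$ close to 1 only if the number $m$ of ants is exponential in the solution length $n$. Under the conventions of Section II and the parameter condition (4), we show that $O(n^2)$ ants suffice for every evaporation rate. We also determine the worst-case critical number of ants up to a factor $1+o(1)$, and, for $m\le n^3$, the logarithm of the worst-case waiting time to the same precision. If the lower trail limit may decrease, the critical number for almost sure convergence is exactly $n+1$. The idea of a critical population size comes from Cerf's work on genetic algorithms [1], [2].

Section II defines the problems and the algorithms, and Section III contains the proofs. Section IV interprets the threshold and compares it with earlier results. Section V treats $\mathcal{MM}$AS, local search and heuristic information, and Section VI concludes.

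## II. The problem and the algorithm

We use the framework of [10]. Solutions of a minimization problem with objective function $f$ are sequences over a finite set of components, which are the vertices of a construction graph. Each directed connection $(i,j)$ carries a pheromone trail $\tau_{ij}$. We add two conventions.

- As in [5], all ants start from the same vertex $c_0$, and no component occurs twice in a sequence.
- Solutions of equal cost are compared by a fixed total order, for example the lexicographic one. There may be many optimal solutions, but exactly one feasible solution $s^*$ is *best*.

An instance has *type* $(n,d)$ if $s^*$ has at most $n$ connections and, at each step along $s^*$, the constraints allow at most $d$ connections besides the correct one. We call these connections *rivals*.

In each iteration $t=0,1,\dots$, the $m$ ants independently execute the following procedure, where $\alpha>0$.

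> ANT_SOLUTION_CONSTRUCTION
>
> While the current sequence $x=\langle c_0,\dots,i\rangle$ is not a solution, let $J(x)$ be the set of components that the constraints allow next. Drop the ant if $J(x)$ is empty. Otherwise append $j\in J(x)$ with probability
> $$\tau_{ij}^\alpha\Big/\sum_{l\in J(x)}\tau_{il}^\alpha .\tag{1}$$

The trails are then updated, with evaporation rate $0<\rho<1$ and deposits $0<g(s)\le g(s^*)$.

> PHEROMONE_UPDATE
>
> - Choose a feasible solution $r_t$ that is at least as good as every solution completed in iteration $t$.
> - Multiply all trails by $1-\rho$.
> - Add $g(r_t)$ to the trails of $r_t$.
> - Raise to $\tau_{min}$ all trails that are below it.

The choice of $r_t$ may depend on the whole past. If all ants are dropped, the deposit may be omitted. The initial trails are arbitrary numbers in $[\tau_{min},\tau_{max}]$, where $\tau_{max}=g(s^*)/\rho$.

We call this class $\mathrm{ACO}_{b,\tau_{min}}$. It contains the global-best update of [10], the iteration-best update $\mathrm{ACO}_{ib,\tau_{min}}$, and every alternation of the two.

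Since (1) is invariant under scaling, we set $\tau_{max}=1$, so that $g(s^*)=\rho$. We write
$$\varepsilon=\tau_{min}\in(0,1),\qquad v=1-\rho,\qquad \gamma=-\ln v\ge\rho,\qquad t_0=\lceil 2\ln(1/\varepsilon)/\rho\rceil .$$
All trails remain in $[\varepsilon,1]$.

An iteration *succeeds* if some ant constructs $s^*$ in it, and *fails* otherwise. Thus $Q(t)$ is the probability that iteration $t$ succeeds. We denote by $\mathcal F_t$ the history before iteration $t$, and by $q_t$ the probability, given $\mathcal F_t$, that a fixed ant constructs $s^*$ in iteration $t$.

## III. Convergence proof

We prove three theorems. The first says that a colony slightly larger than $m^*$ settles on $s^*$. The second says that a slightly smaller colony need not do so. The third treats time-dependent trail limits.

We begin by bounding all trails in terms of one number, the discounted frequency of failures. Let $F_t$ be the indicator that iteration $t$ fails, and put
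$$Y_0=1,\qquad Y_{t+1}=vY_t+\rho F_t,\qquad R(y)=(d-1)\varepsilon^\alpha+(\varepsilon+y)^\alpha .$$

**Proposition 1:** Let $\alpha\ge1$ and $t\ge t_0$, and let the instance have type $(n,d)$ with $d\ge1$. Then the trails of $s^*$ are at least $1-Y_t$, all other trails are at most $\varepsilon+Y_t$, and
$$q_t\ge\left(1+\frac{R(Y_t)}{\max\{\varepsilon,1-Y_t\}^\alpha}\right)^{-n}.\tag{2}$$

*Proof:* Let $D_{ij}(t)=\sum_{l<t}v^{t-1-l}g(r_l)\mathbf 1\{(i,j)\in r_l\}$. Induction gives, for all $t\ge0$,
$$v^t\tau_{ij}(0)+D_{ij}(t)\le\tau_{ij}(t)\le\max\{\varepsilon,v^t\}+D_{ij}(t).\tag{3}$$
For $t\ge t_0$ the maximum equals $\varepsilon$.

A successful iteration has $r_l=s^*$, and $1-Y_t=\rho\sum_{l<t}v^{t-1-l}(1-F_l)$. Hence $D_{ij}(t)\ge1-Y_t$ on $s^*$. Connections outside $s^*$ receive pheromone only in failed iterations, and a solution leaves each vertex at most once. Hence $\sum_{j:(i,j)\notin s^*}D_{ij}(t)\le Y_t$ for each $i$. By convexity, the $\alpha$-th powers of the rival trails at a vertex sum to at most $R(Y_t)$. Multiplying (1) along $s^*$ gives (2). ■

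The right side of (2) decreases in $Y_t$, so $q_t\ge(d+(1+1/\varepsilon)^\alpha)^{-n}$ for $t\ge t_0$. This recovers $P^*(t)\to1$ for every $m$. Bounds on the total pheromone leaving a vertex are familiar from runtime analysis [12].

The next proposition concerns any process of the same form as $Y_t$, and serves for both sides of the threshold. Its proof uses an exponential potential, as in Hajek's drift method [7].

**Proposition 2:** Let $I_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable, $Z_0\in[0,1]$, and $Z_{t+1}=vZ_t+\rho I_t$. Let $0<a<b<1$ and $0<\sigma<1$. Let $\phi:[a,b]\to(0,1)$ be nondecreasing, with $\phi(z)^\sigma\le z/3$ for all $z\in[a,b]$. Assume that
$$P(I_t=1\mid\mathcal F_t)\le\phi(\max\{Z_t,a\})\quad\text{whenever } t\ge t_0 \text{ and } Z_t\le b .$$
Put $z_k=1-(1-a)v^k$ and
$$H=(1-\sigma)\sum_{k\ge0:\ z_k\le b}\ln\frac1{\phi(z_k)} .$$

(i) If $t\ge t'\ge t_0$ and $Z_{t'}\le a$, then $P(Z_t>b\mid\mathcal F_{t'})\le(1+t-t')e^{-H}$.

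(ii) Let $K=\min\{k:v^k\le b\}$ and $L=\min\{k:v^k\le a\}$. Suppose that $P(I_t=\dots=I_{t+K-1}=0\mid\mathcal F_t)\ge e^{-C}$ for all $t\ge t_0$. For $\mu>0$, put $T=L\lceil\mu e^{C+1/\rho}\rceil$. Then
$$P(Z_t>b)\le e^{-\mu}+(1+T)e^{-H}\qquad\text{for all } t\ge t_0+T .$$

*Proof:* (i) Let $\ell(z)=-(1-\sigma)\ln\phi(\max\{z,a\})$ for $z\le b$, and $\ell(z)=0$ for $z>b$. Define
$$W(z)=\sum_{k\ge0}\ell\big(1-(1-z)v^k\big),\qquad V(z)=\exp\Big(\frac{z-a}{\rho}-W(z)\Big).$$
The function $W$ is finite and nonincreasing, vanishes on $(b,1]$, and satisfies $W(a)=H$ and $W(z)=\ell(z)+W(vz+\rho)$. Thus $V$ is increasing, $V(a)=e^{-H}$, and $V>1$ on $(b,1]$. Moreover,
$$V(vz)\le e^{-z}V(z),\qquad V(vz+\rho)=e^{1-z+\ell(z)}V(z).$$
If $t\ge t_0$ and $Z_t=z\le b$, it follows that
$$\begin{aligned}\mathbb E[V(Z_{t+1})\mid\mathcal F_t]&\le e^{-z}\big(1+e\,\phi(\max\{z,a\})^\sigma\big)V(z)\\&\le e^{-z}(1+\max\{z,a\})V(z).\end{aligned}$$
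This is at most $V(z)$ if $z\ge a$, and at most $V(z)+e^{-H}$ if $z<a$. Start at $t'$ and stop the process when it first exceeds $b$. The expectation of $V$ for the stopped process at time $t$ is at most $(1+t-t')e^{-H}$, and Markov's inequality proves (i).

(ii) After $k$ consecutive zeros we have $Z\le v^k$. For $K\le k<L$, a further zero therefore has conditional probability at least $1-v^k/3\ge\exp(-v^k)$. As $\sum_kv^k=1/\rho$, a block of $L$ zeros has conditional probability at least $e^{-C-1/\rho}$.

Divide $[t-T,t)$ into blocks of length $L$. The probability that no block consists of zeros is at most $e^{-\mu}$. At the end of the first block of zeros we have $Z\le a$, and (i) applies. ■

We can now define the threshold. For $u>0$ let
$$G(u)=-\ln(1-e^{-u}),\qquad h(u)=\ln\big(1+(e^u-1)^{-\alpha}\big).$$
Both functions are decreasing and integrable on $(0,\infty)$. Let $\kappa_\alpha=\int_0^\infty h(u)\,du$, so that $\kappa_1=\pi^2/6$. With $u_k=nR(k\rho)$, put
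$$A=\sum_{k\ge0}G(u_k),\qquad B=\alpha\ln\frac1\varepsilon+\frac{\kappa_\alpha}{\rho},\qquad m^*=\frac{nB}{A}.$$

Our condition on the parameters is that, for fixed constants $\alpha\ge1$ and $\lambda\ge1$,
$$1\le d\le n^\lambda,\qquad nd\,\varepsilon^\alpha\le\lambda .\tag{4}$$
The second inequality ensures that trails converged to $s^*$ reproduce it with probability at least $e^{-\lambda}$. This is the principle by which $\tau_{min}$ is chosen in [11].

All implied constants, and the meaning of "$n$ large", depend only on $\alpha$, $\lambda$ and the accuracy $\delta$ below. In particular, they do not depend on $\rho$, $\varepsilon$, $d$ or $m$. Under (4) we have $\varepsilon\to0$ and $B\ge\ln(n/\lambda)\to\infty$ as $n\to\infty$, and $1/\rho=O(B)$.

**Proposition 3:** Assume (4) and let $n$ be large.

(i) $A=\Omega(1)$ and $n\le m^*=O\big(n\ln n+n\min\{1/\rho,\,n^{1/\alpha}\}\big)$. In particular, $m^*=O(n^2)$.

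(ii) For every $\sigma\in(0,1)$ there is $\eta=\eta(\alpha,\lambda,\sigma)\in(0,1)$ such that
$$\sum_{k:\,u_k\le1/\eta}G((1+\eta)u_k)\ge(1-\sigma)A,\qquad\sum_{k\ge0}G((1-\eta)u_k)\le(1+\sigma)A .$$

*Proof:* (i) Let $N=1+1/(\rho n^{1/\alpha})$. At least $N/2$ indices $k$ satisfy $k\rho\le n^{-1/\alpha}$, and for them $u_k\le\lambda+(1+\lambda^{1/\alpha})^\alpha$. Hence $A=\Omega(N)$.

We have $\ln(1/u)\le G(u)\le\ln(1+1/u)$. The first inequality gives $A\ge G(u_0)\ge\alpha\ln(1/\varepsilon)-\ln(nd)$. Therefore $B/A=O(\ln n+1/(\rho N))$, which is the upper bound on $m^*$. The second inequality and $u_k\ge n(k\rho)^\alpha$ give, for large $n$,
$$A\le\ln\Big(1+\frac1{n\varepsilon^\alpha}\Big)+\frac1{\rho n^{1/\alpha}}\int_0^\infty G(y^\alpha)\,dy\le B .$$

(ii) For $j\ge1$, at most $jN$ indices satisfy $u_k\le j$. So a large constant integer $M\ge2$ satisfies
$$\sum_{k:\,u_k>M}G(u_k/2)\le N\sum_{j\ge M}(j+1)G(j/2)\le\sigma A/2 .$$
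Choose $\eta\le1/M$ with $|\ln(1\pm\eta)|\le\sigma G(M)/2$. Since $|uG'(u)|\le1$, we get $|G((1\pm\eta)u)-G(u)|\le\sigma G(u)/2$ for $u\le M$. Splitting the sums at $u_k=M$ proves both inequalities. ■

We are ready for the main theorem.

**Theorem 1:** Assume (4), fix $\delta\in(0,1)$, and let $n$ be large. Run any algorithm in $\mathrm{ACO}_{b,\tau_{min}}$, with any $\rho\in(0,1)$, on any instance of type $(n,d)$. If
$$m\ge(1+\delta)m^*\qquad\text{and}\qquad t\ge m\,e^{(1+\delta)nB},$$
then
$$Q(t)\ge1-e^{-\Omega(m)} .$$
Moreover, with probability $1-e^{-\Omega(m)}$, every trail of $s^*$ exceeds every other trail at iteration $t$.

*Proof:* Let $\sigma=\delta/10$ and take $\eta$ from Proposition 3. Choose a constant $M$ with
$$(M/2)^\alpha\ge1/\eta,\qquad \lambda M^{-\alpha}+(1+\lambda^{1/\alpha}/M)^\alpha\le1+\sigma .$$
We apply Proposition 2 to $I_t=F_t$ and $Z_t=Y_t$, with
$$a=\varepsilon/n,\qquad b=Mn^{-1/\alpha},\qquad\phi(z)=\Big(1-e^{-nR(z)/(1-b)^\alpha}\Big)^m .$$
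By (2), $\phi$ bounds the failure probability $(1-q_t)^m$ as required. For $z\in[a,b]$, the expression in parentheses is at most $e^{-\Omega(1)}$, because $nR(b)=O(1)$. It is also at most $2nR(z)\le2nd(\varepsilon+z)\le4n^2dz$. Since $m\ge n$,
$$\phi(z)^\sigma\le4n^2dz\,e^{-\Omega(m)}\le z/3,\qquad\phi(b)\le e^{-\Omega(m)} .$$

We first bound $H$. If $u_k\le1/\eta$, then $k\rho\le b/2$, and so $z_k\le a+k\rho\le b$. For these $k$,
$$\frac{nR(z_k)}{(1-b)^\alpha}\le\Big(\frac{1+1/n}{1-b}\Big)^\alpha u_k\le(1+\eta)u_k .$$
Proposition 3 gives $H\ge(1-\sigma)^2mA$.

We next find $C$. By (4) and the choice of $M$, we have $R(y)\le(1+\sigma)y^\alpha$ for $y\ge b$. After $k<K$ consecutive successes we have $Y\le v^k$, where $v^k>b$. By (2), the next iteration succeeds with probability at least
$$(1+(1+\sigma)w_k)^{-n}\ge(1+w_k)^{-(1+\sigma)n},$$
where $w_0=\varepsilon^{-\alpha}$ and $w_k=(e^{k\gamma}-1)^{-\alpha}$ for $k\ge1$. Since $\sum_{k\ge1}h(k\gamma)\le\kappa_\alpha/\rho$, we may take $C=(1+\sigma)n(B+1)$.

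Finally, let $\mu=m$. As $L$ and $t_0$ are $O(B^2)$, we have $1+t_0+T\le me^{(1+2\sigma)nB}$ for large $n$. The hypothesis on $m$ says that $nB\le mA/(1+10\sigma)$, and hence
$$(1+T)e^{-H}\le m\exp\Big(-\Big[(1-\sigma)^2-\frac{1+2\sigma}{1+10\sigma}\Big]mA\Big)\le me^{-2\sigma mA}.$$
Since $A=\Omega(1)$, Proposition 2 gives $P(Y_t>b)\le e^{-\Omega(m)}$. The first claim follows from $1-Q(t)\le\phi(b)+P(Y_t>b)$. The second follows from Proposition 1, because $1-b>\varepsilon+b$. ■

Corollary 1 of [10] bounds the limiting success probability of one ant under the global-best update. Up to an exponentially small term, the same bound now holds for the whole class.

**Corollary 1:** Under the assumptions of Theorem 1, the probability $\mathbb E q_t$ that a fixed ant constructs $s^*$ in iteration $t$ satisfies
$$\liminf_{t\to\infty}\mathbb E q_t\ge(1+d\varepsilon^\alpha)^{-n}-e^{-\Omega(m)} .$$

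*Proof:* From $\mathbb EY_{t+1}=v\,\mathbb EY_t+\rho(1-Q(t))$ we get $\limsup_t\mathbb EY_t\le e^{-\Omega(m)}$. For $y\le1/2$ we have $R(y)/(1-y)^\alpha\le d\varepsilon^\alpha+O(y)$. Thus (2) gives $q_t\ge(1+d\varepsilon^\alpha)^{-n}-O(nY_t)$, an inequality that is trivial when $Y_t>1/2$. Take expectations and use $m\ge n$. ■

To show that Theorem 1 is sharp, we use a constrained version of the classical trap function, which we call the *comb*. Its optimum is $s^*=\langle c_0,\dots,c_n\rangle$, of cost 1. An ant goes from $c_i$ to $c_{i+1}$ either directly or by a *detour* through an auxiliary component. There is one detour at $c_0$, and there are $d$ numbered detours at each of $c_1,\dots,c_{n-1}$. An ant that has taken a detour must take detour number 1 at all later vertices. A solution that first leaves $s^*$ at $c_i$ costs $2+i$.

The comb has type $(n,d)$. On it we always run $\mathrm{ACO}_{ib,\tau_{min}}$ with constant deposit $g\equiv\rho$ and all initial trails equal to 1.

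Let $s^-$ be the second best solution, which an ant constructs exactly when its first move is the detour. Let $p_t$ be the conditional probability that an ant's first move is direct, and let $I_t=\mathbf 1\{r_t\ne s^-\}$. Then $Q(t)\le P(I_t=1)$.

The direct connection at $c_i$ is reinforced only if the direct connection at $c_0$ is. Detour 1 at $c_i$ is reinforced whenever the detour at $c_0$ is. Since the update is monotone, $q_t\le p_t^n$. Furthermore,
$$P(I_t=1\mid\mathcal F_t)=1-(1-q_t)^m+(p_t-q_t)^m\le mp_t^n+p_t^m .\tag{5}$$
Requiring that the first ant constructs $s^-$ and no other ant constructs $s^*$ gives
$$P(I_t=0\mid\mathcal F_t)\ge(1-p_t)(1-q_t)^m .\tag{6}$$

**Theorem 2:** The following holds on the comb.

(i) If $m\le n$, then $Q(t)\le1/2$ for all $t$, for any $\alpha>0$, $\rho$ and $\varepsilon$.

(ii) Assume (4), fix $\delta\in(0,1)$, let $n$ be large, and let $n\le m\le n^3$. Then $Q(t)\le e^{-\Omega(n)}$ whenever
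$$m\le(1-\delta)m^*\qquad\text{or}\qquad t\le e^{(1-\delta)nB}.$$

In particular, under (4) and for large $n$, every $m\le(1-\delta)m^*$ gives $Q(t)\le1/2$ for all $t$.

*Proof:* (i) Put $\psi(p)=1-(1-p^m)^m+(p-p^m)^m$. The exact expression in (5) is nondecreasing in $q_t$, and $q_t\le p_t^m$. Hence $P(I_t=1\mid\mathcal F_t)\le\psi(p_t)$. The function $\psi$ is nondecreasing, since it is the probability that an $m\times m$ array of independent Bernoulli($p$) entries has a row of ones or a first column of ones.

We claim that $\psi(p)+\psi(1-p)\le1$. For $m=1$ and $m=2$ we have $\psi(p)=p$ and $\psi(p)=3p^2-2p^3$, and equality holds. For $m\ge3$ we may assume $p\le1/2$. Then $w=1-(1-p)^m\ge7p/4$, and
$$1-\psi(1-p)=w^m-(w-p)^m\ge\big((7/4)^m-(3/4)^m\big)p^m\ge(m+1)p^m\ge\psi(p).$$

The two connections leaving $c_0$ start with equal trails and receive the deposits $\rho I_t$ and $\rho(1-I_t)$. Therefore $p_t=\xi_t(I_0,\dots,I_{t-1})$ for a nondecreasing function $\xi_t$, and complementing all arguments turns $\xi_t$ into $1-\xi_t$. For $I'_t=1-I_t$, we obtain
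$$\begin{aligned}P(I_t=1\mid I_0,\dots,I_{t-1})&\le\psi(\xi_t(I_0,\dots,I_{t-1})),\\P(I'_t=1\mid I'_0,\dots,I'_{t-1})&\ge\psi(\xi_t(I'_0,\dots,I'_{t-1})).\end{aligned}$$
Generate a copy of each process from its conditional probabilities, using the same independent uniform variables for both. By induction, the copy of $I_t$ never exceeds the copy of $I'_t$. Thus $P(I_t=1)\le P(I_t=0)$, which proves (i).

(ii) Let $\sigma=\delta/10$ and take $\eta$ from Proposition 3. Choose a constant $\beta\in(0,1/4)$ with
$$(1-\beta)\int_{3\beta}^{\ln(1/\beta)}h(u)\,du\ge(1-\sigma/2)\kappa_\alpha,\qquad(1-\beta)^{\alpha+2}\ge1-\eta .$$
We apply Proposition 2 to $I_t$, with $Z_0=0$, $a=\varepsilon$ and $b=1-\beta$.

By (3), the direct trail at $c_0$ is at most $Z_t+\max\{\varepsilon,v^t\}$, and the detour trail is at least $1-Z_t$. For $t\ge t_0$ this gives $p_t\le\chi(Z_t)$, where
$$\chi(z)=\frac{(z+\varepsilon)^\alpha}{(z+\varepsilon)^\alpha+(1-z)^\alpha}.$$
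The function $\chi$ is increasing. On $[a,b]$ it satisfies $\chi(z)\le e^{-\Omega(1)}$ and $\chi(z)=O(z)$. Since $n\le m\le n^3$, (5) shows that $\phi=\chi^{(1-\sigma)n}$ meets the hypotheses of Proposition 2 for large $n$. Also $\phi(b)\le e^{-\Omega(n)}$.

*The value of $H$.* Put $\zeta=\ln\frac{1+\varepsilon}{1-\varepsilon}$. Then $\ln(1/\chi(z_k))=h(\zeta+k\gamma)$, and $z_k\le b$ whenever $\zeta+k\gamma\le\ln(1/\beta)$. The term $k=0$ is at least $\alpha\ln(1/\varepsilon)-O(1)$.

If $\rho\le\beta$, then $\zeta+\gamma\le3\beta$ and $1/\gamma\ge(1-\beta)/\rho$. Comparison with the integral shows that the terms with $k\ge1$ and $z_k\le b$ sum to at least $(1-\sigma/2)\kappa_\alpha/\rho$. If $\rho>\beta$, then $\kappa_\alpha/\rho=O(1)$. In both cases the total is at least $(1-\sigma/2)B-O(1)\ge(1-\sigma)B$. Hence
$$H\ge(1-\sigma)^3nB\ge(1-3\sigma)nB .$$

*The early iterations.* Let $\nu$ be the first $t$ with $Z_t>1/2$. For $t<\nu$ we have $p_t\le1/(1+2^{-\alpha})$ and $p_t\le2^\alpha(Z_t+\varepsilon+v^t)$. By (5), there is $\omega=e^{-\Omega(n)}\le1/2$ such that, for $t<\nu$,
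$$\begin{aligned}P(I_t=1\mid\mathcal F_t)&\le\omega(Z_t+\varepsilon+v^t),\\\mathbb E[Z_{t+1}\mid\mathcal F_t]&\le(1-\rho/2)Z_t+\rho\omega(\varepsilon+v^t).\end{aligned}$$
Summing the second inequality gives
$$P(\nu\le t_0)\le2\,\mathbb EZ_{\min\{t_0,\nu\}}\le2\omega(1+\rho\varepsilon t_0)=O(\omega).$$
So $Q(t)=O(\omega)$ for $t\le t_0$. Iterating the same inequality gives
$$\mathbb E[Z_{t_0}\mathbf 1\{\nu>t_0\}]\le2\omega\big(\varepsilon+(1-\rho/2)^{t_0}\big)\le4\omega\varepsilon,$$
so $P(Z_{t_0}>a)=O(\omega)$. For $t_0\le t\le e^{(1-4\sigma)nB}$, Proposition 2(i) now yields
$$Q(t)\le O(\omega)+\phi(b)+(1+t)e^{-H}\le e^{-\Omega(n)}.\tag{7}$$
This settles the case $t\le e^{(1-\delta)nB}$.

*The late iterations.* Suppose that $m\le(1-\delta)m^*$. After $k$ consecutive zeros of $I$, the trails of $s^-$ are at least $\varepsilon+y_k$, where $y_k=(1-\varepsilon)(1-v^k)$. In the next iteration $t$, therefore,
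$$q_t\le(1+R(y_k))^{-(n-1)},\qquad1-p_t\ge\tfrac12\max\{\varepsilon,1-v^k\}^\alpha .$$
For $k<K$ we have $v^k>1-\beta$, so $(1-\varepsilon)(1-\beta)k\rho\le y_k\le\beta$. For large $n$ it follows that $R(y_k)\le2\beta$, and
$$(n-1)\ln(1+R(y_k))\ge(n-1)(1-\beta)R(y_k)\ge(1-\beta)^{\alpha+2}u_k\ge(1-\eta)u_k .$$
Also $K\le2/\rho$, since $v^k>1/2$ for $k<K$. By (6) and Proposition 3, we may take
$$C=(1+\sigma)mA+K\ln2+\alpha\ln\frac1\varepsilon+\alpha\sum_{k\ge1}G(k\gamma)\le(1-9\sigma)nB+O(B).$$
With $\mu=n$ we get $1+t_0+T\le e^{(1-4\sigma)nB}$. For all $t$ beyond the range of (7), Proposition 2(ii) gives $Q(t)\le\phi(b)+e^{-n}+e^{-\sigma nB}\le e^{-\Omega(n)}$. This proves (ii).

The last assertion of the theorem follows from (i), (ii) and $m^*=O(n^2)$. ■

A fixed lower limit keeps the failure probability away from zero as soon as $s^*$ has a rival. Following Gutjahr [6], we therefore let the limit depend on time. Fix a deterministic sequence $\varepsilon_t\in(0,1]$ and use $\varepsilon_t$ as the lower limit for the trails of iteration $t$. The next theorem needs neither (4) nor large $n$.

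**Theorem 3:** Let $\alpha>0$, $\rho\in(0,1)$ and $m,n\ge1$. The following are equivalent.

(a) For every algorithm of the class and every instance in which $s^*$ has at most $n$ connections, almost surely all but finitely many iterations succeed.

(b) This holds for the iteration-best update on the comb with $d=1$.

(c) $\displaystyle\sum_t\varepsilon_t^{\alpha n}=\infty$ and $\displaystyle\sum_t\varepsilon_t^{\alpha m}<\infty$.

Under (c), almost surely the trails of $s^*$ tend to 1, all other trails tend to 0, and $q_t\to1$. A sequence satisfying (c) exists if and only if $m\ge n+1$.

*Proof:* We use two theorems of Lévy [13]. First, if events $E_t\in\mathcal F_{t+1}$ satisfy $\sum_tP(E_t\mid\mathcal F_t)=\infty$ almost surely, then almost surely infinitely many of them occur. Second, $P(E\mid\mathcal F_t)\to\mathbf 1_E$ almost surely for every event $E$ determined by the run.

Let $\bar\varepsilon_t=\max\{v^t,\max_{l\le t}v^{t-l}\varepsilon_l\}$. Then (3) holds with $\bar\varepsilon_t$ in place of $\max\{\varepsilon,v^t\}$. Bounding the maximum by a sum shows that $\sum_t\varepsilon_t^y<\infty$ implies $\sum_t\bar\varepsilon_t^{\,y}<\infty$, for each $y>0$.

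Assume (c), and let the instance have type $(n,d)$. Since $q_t\ge(\varepsilon_t^\alpha/(d+1))^n$, almost surely infinitely many iterations succeed. If iterations $t,\dots,t+k-1$ succeed, where $k\ge1$, then the trails of $s^*$ are at least $\rho$ and the rival trails are at most $v^k+\bar\varepsilon_{t+k}$. Hence
$$1-q_{t+k}\le\min\Big\{1-\Big(\frac{\rho^\alpha}{d+1}\Big)^n,\ nd\rho^{-\alpha}(v^k+\bar\varepsilon_{t+k})^\alpha\Big\}.\tag{8}$$
The $m$-th powers of these bounds stay away from 1, and their sum over $k$ is bounded uniformly in $t$. So there is $\theta>0$ such that, after any success, the conditional probability of never failing again is at least $\theta$.

Let $E$ be the event that finitely many iterations fail. Almost surely $P(E\mid\mathcal F_t)\ge\theta$ for infinitely many $t$, and therefore $P(E)=1$. This proves (a). The limits of the trails and of $q_t$ follow from (3), since $Y_t\to0$ and $\bar\varepsilon_t\to0$.

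Clearly (a) implies (b). Assume (b). Iteration $t$ fails with conditional probability at least $(\varepsilon_t^\alpha/2)^m$, so the second series in (c) converges. Suppose that the first converges too. If $I_0=\dots=I_{t-1}=0$, the detour at $c_0$ has trail 1, and so $p_t\le\min\{1/2,\bar\varepsilon_t^{\,\alpha}\}$. On this event,
$$P(I_t=1\mid\mathcal F_t)\le\min\{1-2^{-m},\ m\bar\varepsilon_t^{\,\alpha n}+\bar\varepsilon_t^{\,\alpha m}\}.$$
These bounds are summable and less than 1. With positive probability, then, $s^*$ is never constructed, which contradicts (b).

Finally, (c) forces $m>n$. For $m>n$ it is satisfied by $\varepsilon_t=\varepsilon_0(t+1)^{-1/(\alpha n)}$. ■

## IV. Discussion

### A. What do the theorems tell us?

Informally, in the worst case the colony needs about $e^{nB}$ iterations to move its trails to $s^*$, and about $e^{mA}$ iterations to lose them again. Additional ants have little effect on the first time and a large effect on the second. The two balance at $m=m^*$.

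The following limits come directly from the definition of $m^*$.

- If $\varepsilon\to0$ with the other parameters fixed, then $m^*\to n$.
- If $\rho$ and $nd\varepsilon^\alpha=\lambda$ are fixed and $n\to\infty$, then $m^*\sim n\ln(nd)/G(\lambda)$.
- If $\alpha=1$ and $\rho\to0$ with the other parameters fixed, then
$$m^*\to n^2\cdot\frac{\pi^2/6}{\sum_{j\ge1}j^{-2}e^{-jnd\varepsilon}},$$
which is close to $n^2$ when $nd\varepsilon$ is small.

Thus slow evaporation can raise the worst-case number of ants from order $n\ln n$ to order $n^2$. On OneMax it has the opposite effect and makes two ants sufficient [9].

The sharpness in Theorem 2 is a worst-case statement over instances and over the class. Easy instances, and the global-best update, can do with far fewer ants. The waiting time in Theorem 1 is exponential, but Theorem 2(ii) shows that its exponent $nB$ is asymptotically correct for $(1+\delta)m^*\le m\le n^3$.

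### B. Relationship to earlier convergence proofs

Theorem 1 strengthens the conclusion of Theorem 1 in [10] from one visit to the optimum to its production in any given late iteration. Together with Corollary 1, it also extends Theorem 2 and Corollary 1 of [10] beyond the global-best update, at the price of an error $e^{-\Omega(m)}$. By Theorem 2, the condition on $m$ cannot be dropped.

Gutjahr [6] obtained convergence in solution with probability one, using either a logarithmically decreasing lower limit or a decreasing evaporation rate. Manthey et al. [8] showed that the evaporation rate may be a small multiple of $1/t$. Both works reinforce the best-so-far solution, so a single visit to the optimum decides the run. Theorem 3 obtains almost sure convergence without this memory, under a condition that is necessary as well as sufficient.

The cross-entropy method, which has no such memory and no lower limit, was studied by Costa et al. [3] and by Wu and Kolonko [14]. With a constant smoothing parameter it freezes at a solution that need not be optimal.

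Closest in spirit is the work of Cerf, who established a critical population size for genetic algorithms [1]. In [2, Theorem 3.6] he showed that, under conditions on selection and mutation, a population of size $m$ at least a constant times $n\ln n$ contains an optimal $n$-bit string with stationary probability $1-e^{-\Omega(m)}$. We owe to that work the strategy of comparing a discovery time with a persistence time. Pheromone trails, however, average over about $1/\rho$ iterations, so one success does not secure the optimum and one failure does not erase it. Proposition 2 accounts for whole runs of successes and failures. This yields the dependence on $\rho$ and, with the comb, the leading constant of the threshold.

## V. ACO algorithms and convergence

### A. Algorithms in $\mathrm{ACO}_{b,\tau_{min}}$

Under the conventions of Section II, $\mathcal{MM}$AS with fixed limits $\tau_{min}$ and $\tau_{max}=g(s^*)/\rho$, and without reinitialization, belongs to the class. This holds however it alternates between iteration-best and global-best updates.

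In [11] the limits are recomputed whenever the best-so-far solution improves, so they are constant once $s^*$ has been found. Since we allow arbitrary initial trails between the limits, Theorem 1 applies with time counted from that iteration.

Ant Colony System, to which Theorem 1 of [10] also applies, is outside the class because of its different evaporation rules. We make no claim about it.

### B. Additional features

Local search is already covered by Theorem 1, Corollary 1 and Theorem 3(a), provided that it never returns a worse solution in the order of Section II. Their proofs do not require that $r_t$ was constructed by an ant.

Heuristic information multiplies each weight $\tau_{ij}^\alpha$ in (1) by a fixed positive number. This changes only the constants in (8) and in the lower bound on $q_t$ that precedes it, so condition (c) of Theorem 3 remains sufficient. The formula for $m^*$ is proved only without heuristic information.

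## VI. Conclusions

We have determined how many ants guarantee that the algorithms in $\mathrm{ACO}_{b,\tau_{min}}$ keep producing an optimal solution, whether or not they store it. For fixed trail limits satisfying (4), the worst-case critical number is $(1+o(1))\,nB/A$ as $n\to\infty$, uniformly in the evaporation rate. Above it, a late iteration misses the optimum with probability exponentially small in the number of ants. For a time-dependent lower limit, two series decide whether almost sure convergence holds on all instances, and $n+1$ ants are necessary and sufficient.

## References

[1] R. Cerf. Asymptotic convergence of genetic algorithms. *Advances in Applied Probability*, 30(2):521–550, 1998.

[2] R. Cerf. The quasispecies regime for the simple genetic algorithm with ranking selection. arXiv:1403.5427, 2014.

[3] A. Costa, O. D. Jones, and D. Kroese. Convergence properties of the cross-entropy method for discrete optimization. *Operations Research Letters*, 35(5):573–580, 2007.

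[4] M. Dorigo and T. Stützle. *Ant Colony Optimization*. MIT Press, 2004.

[5] W. J. Gutjahr. A graph-based Ant System and its convergence. *Future Generation Computer Systems*, 16(8):873–888, 2000.

[6] W. J. Gutjahr. ACO algorithms with guaranteed convergence to the optimal solution. *Information Processing Letters*, 82(3):145–153, 2002.

[7] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[8] B. Manthey, J. van Rhijn, A. Safari, and T. Vredeveld. Convergence and running time of time-dependent ant colony algorithms. arXiv:2501.10810, 2025.

[9] F. Neumann, D. Sudholt, and C. Witt. A few ants are enough: ACO with iteration-best update. In *Proceedings of GECCO 2010*, pages 63–70. ACM, 2010.

[10] T. Stützle and M. Dorigo. A short convergence proof for a class of ant colony optimization algorithms. *IEEE Transactions on Evolutionary Computation*, 6(4):358–365, 2002.

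[11] T. Stützle and H. H. Hoos. $\mathcal{MAX}$–$\mathcal{MIN}$ Ant System. *Future Generation Computer Systems*, 16(8):889–914, 2000.

[12] D. Sudholt and C. Thyssen. Running time analysis of ant colony optimization for shortest path problems. *Journal of Discrete Algorithms*, 10:165–180, 2012.

[13] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[14] Z. Wu and M. Kolonko. Asymptotic properties of a generalized cross-entropy optimization algorithm. *IEEE Transactions on Evolutionary Computation*, 18(5):658–673, 2014.

[15] Z. Wu, R. H. Möhring, and J. Lai. Stochastic runtime analysis of a cross-entropy algorithm for traveling salesman problems. arXiv:1612.06962, 2016.
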